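\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cx}{\le_{\mathrm{cx}}}

\begin{document}

\title{Sharp Bound on Output Variability of Monotone Neurons\\ with Instantaneous Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The binding neuron with threshold 2 fires when two input impulses arrive within a fixed time of each other. If it is driven by a Poisson stream and each of its spikes is returned at once to its input, the coefficient of variation of its output intervals can reach $\sqrt{1+2/e}\approx1.32$ \citep{VidF}. In this paper that number is shown to be a model-independent limit. We call a neuron monotone if it is reset to rest after firing, is not triggered by a single impulse, and is least excitable at rest. Its mechanism is otherwise arbitrary: postsynaptic potentials may be random, and firing may occur between inputs. The feedback impulse is statistically identical to the other impulses. We prove that under Poisson stimulation, for given input and output intensities, the binding neuron with threshold 2 is the unique monotone neuron with the largest coefficient of variation, both with and without instantaneous feedback. If at least $N_0$ impulses are needed for firing, the supremum of the squared coefficient of variation with feedback is $1+(1+o(1))/(2N_0^2)$ as $N_0\to\infty$. For monotone neurons which receive identical impulses and fire only at input moments, the binding neuron is extremal for every convex function of the output interval, under any renewal input with a density and a finite mean. In a Poisson-driven chain of such neurons, $k$ of which have feedback, the squared coefficient of variation is at most $k+1$ whatever the length of the chain, and linear growth in $k$ is attained.

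\medskip\noindent
\textbf{Keywords:} binding neuron $\cdot$ feedback $\cdot$ Poisson process $\cdot$ interspike interval $\cdot$ coefficient of variation $\cdot$ convex order
\end{abstract}

\section{Introduction}

A neuron transforms a stream of input impulses into a stream of spikes. Many different mechanisms can perform this transformation, and one would like to know which properties of the output are independent of the mechanism. The most studied property is irregularity, measured by the coefficient of variation of the interspike intervals (ISI). \citet{Softky} argued that temporal integration makes the output too regular to account for cortical recordings, whereas coincidence detection does not; see \citep{Konig} for a discussion of the two concepts. Irregular output can also be obtained by resetting the neuron above its resting state \citep{Troyer,Bugmann}.

The binding neuron (BN) is an abstract coincidence detector. It keeps each impulse for a time $\tau$. As soon as it holds $N_0$ impulses, it fires and is emptied. For $N_0=2$ and a Poisson input of intensity $\lambda$, the ISI distribution was found in \citep{VidBN}. In \citep{VidF} the same was done for the binding neuron with feedback (BNF), in which each spike becomes an input impulse without delay. The coefficient of variation of the BNF is
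\begin{equation}\label{source}
c_{bv}=\sqrt{1+2\lambda\tau e^{-\lambda\tau}}\,,
\end{equation}
with maximum $\sqrt{1+2/e}$ at $\lambda\tau=1$. Without feedback the coefficient stays below~1. It was suggested there, on the basis of simulations, that feedback may change the statistics of other neuronal models too. The motivating question was how the statistics are transformed when a signal passes through neuronal structures with feedback.

Later work gave exact results for other input streams \citep{Arun}, for delayed feedback \citep{VidKr,Shchur}, and for integrate-and-fire neurons with excitatory shot noise \citep{Droste}. Particular diffusion models were compared by stochastic ordering in \citep{Sac}. Two model-independent facts are closest to the present paper. First, for a wide class of neurons, the ISI without feedback is the sum of an input interval and an independent ISI with instantaneous feedback \citep{VidRel}. Second, first passage times of monotone processes started from their lowest state are ``new better than used'' \citep{Brown,Marshall}, so their coefficient of variation is at most~1 \citep{Barlow}. For a Poisson input these facts together give $c_{bv}^2\le1+2\lambda_o/\lambda\le3$, where $\lambda_o$ is the output intensity. This estimate is not sharp, and it does not tell which neuron is the most irregular.

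In this paper we maximize the variability over all firing rules which satisfy three qualitative conditions, listed in Sec.~\ref{model}. We call such neurons monotone. The main result (Theorem~\ref{main}) is that for a Poisson input, expression (\ref{source}) bounds the coefficient of variation of every monotone neuron with instantaneous feedback and the same output intensity. Only the BNF with threshold 2 attains the bound. We then find how the largest possible excess over the Poisson value decreases with the threshold (Theorem~\ref{threshold}). For neurons which receive identical impulses and fire only at input moments, we compare whole ISI distributions (Theorem~\ref{convex}), and follow the stream along a chain of neurons (Theorem~\ref{chain}).

The mathematical difficulty is that the ISI distribution of a general neuron cannot be calculated. We use instead a family of copies of the neuron, one started at each impulse of the same input stream. If the impulses are not identical, then a neuron which has just received a weak impulse may be further from firing than one which has just been reset, and a comparison running only forward in time does not suffice. We estimate the second moment twice, through the input interval which follows an impulse and through the one which precedes it. The mean of the two estimates gives the sharp bound.

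\section{Monotone Neurons}\label{model}

Let the input impulses arrive at moments $t_n$, $n\in\mathbb Z$, with $t_0=0$. The intervals $X_n=t_n-t_{n-1}$ are independent and identically distributed (i.i.d.), with a density and a finite mean. For a Poisson input they are exponential with mean $1/\lambda$. Impulse number $n$ carries a mark $U_n$, which may describe its synapse, amplitude, shape or time to live. The marks are i.i.d.\ elements of an arbitrary measurable space and are independent of the intervals. If the marks are constant, we say that the impulses are \emph{identical}.

Suppose that a resting neuron receives impulses $0,1,2,\dots$. Its behavior up to the first spike is described by arbitrary measurable functions
\[
d_n=d_n(U_0,X_1,U_1,\dots,X_n,U_n)\in[0,\infty],\qquad n=0,1,\dots
\]
Here $d_n$ is the time after $t_n$ at which the neuron would fire if no further impulse came. Thus, the neuron fires at the moment $\Theta_0=t_n+d_n$, where $n$ is the first number with $d_n<X_{n+1}$. If all $d_n$ take only the values $0$ and $\infty$, firing is possible only at input moments, and we say that the neuron has \emph{no latency}.

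For any $i\in\mathbb Z$, let $\Theta_i$ be the moment of the first spike of a copy of the neuron which is at rest before $t_i$ and receives impulses $i,i+1,\dots$. We assume throughout that $\Prob(\Theta_0<\infty)>0$. The neuron is called \emph{monotone} if the following conditions hold.
\begin{enumerate}
\item[(C1)] After firing, the neuron is in its resting state, and it remains there until an impulse comes.
\item[(C2)] A single impulse does not trigger the resting neuron: $d_0=\infty$. Hence $\Theta_i\ge t_{i+1}$.
\item[(C3)] The resting state is the least excitable one: $\Theta_0\le\Theta_1$ almost surely. Hence $\Theta_i\le\Theta_j$ for $i\le j$.
\end{enumerate}
Conditions (C1) and (C2) are taken from \citep{VidRel}. Condition (C3) says that erasing the neuron's past cannot make it fire earlier.

For example, let the neuron fire when $\sum_{n\ge0:\,t_n\le t}y(U_n,t-t_n)$ reaches a threshold, where $y$ is any nonnegative postsynaptic potential which stays below the threshold. Removing the term $n=0$ can only lower the sum, so (C3) holds. This covers the BN with any $N_0\ge2$ and fixed or random times to live, the leaky integrator \citep{Stein} with random subthreshold amplitudes, and potentials with a finite rise time. More generally, (C3) holds for any dynamics which preserves an order among the states, has rest as the lowest state, and fires on entering an upward closed set of states. An independent Poisson stream of inhibitory impulses is allowed if its action preserves the order and cannot take the neuron below rest. In that case the $t_n$ are the moments of excitatory impulses, and the inhibition which follows $t_n$ is included in $U_n$.

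\emph{Instantaneous feedback} means that just after firing, the resting neuron receives one impulse. Its mark is independent of everything else and is distributed as $U_0$. If the input is Poisson, or if there is no latency, the output is a renewal stream. Its intervals with and without feedback are distributed, respectively, as
\begin{equation}\label{TT}
T_b=\Theta_0\qquad\text{and}\qquad T=X_0+\Theta_0 ,
\end{equation}
where the two terms in $T$ are independent. This is the relation of \citet{VidRel}. We denote the coefficients of variation of $T_b$ and $T$ by $c_{bv}$ and $c_v$, and put
\[
m=\E\Theta_0/\E X_1 .
\]
The ratio of input to output intensity is $m$ with feedback, and $m+1$ without it.

By (C2), $m\ge1$. Also $m<\infty$. Indeed, choose $n$ with $\Prob(\Theta_0<t_n)>0$. The events $\{\Theta_{jn}<t_{(j+1)n}\}$, $j\ge0$, depend on disjoint i.i.d.\ blocks of the input. By (C3), $\Theta_0$ does not exceed the end of the first block in which such an event occurs, and that moment has a finite mean by Wald's identity.

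From now on BN and BNF have threshold 2. For them, $\Theta_0$ is the first $t_n$, $n\ge1$, with $X_n\le\tau$. Therefore $1/m=\Prob(X_1\le\tau)$. The value $\tau=\infty$ is allowed.

\section{Output Variability under Poisson Stimulation}\label{poisson}

Consider any monotone neuron with a Poisson input, and choose the unit of time so that $\lambda=1$. If $m=1$, then (C2) gives $\Theta_0=t_1$ almost surely, and the neuron is the BN with $\tau=\infty$. So let $m>1$, and define $p$, $q$, $\tau$ by
\[
p=1/m,\qquad q=1-p=e^{-\tau}.
\]
Thus, $\tau$ is the memory time of the BN with the same output intensity. Our purpose is to prove that
\begin{equation}\label{goal}
\E\Theta_0^2\le2m^2(1+\tau q),
\end{equation}
and to find when equality holds. Below, $X$ denotes an exponential variable with mean 1, $U$ denotes an independent mark, and $a_+=\max(a,0)$.

\subsection{An auxiliary inequality}

Let $H(y)=y(1-\ln y)$ for $0<y\le1$, and $H(0)=0$. This function increases on $[0,1]$, and
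\begin{equation}\label{H}
\E[X;X>b]=H(e^{-b})\quad(b\ge0),\qquad H(y)=\inf_{b\ge0}\,(by+e^{-b}).
\end{equation}
Since $H'(q)=\tau$ and $H''(y)=-1/y$, Taylor's formula gives, for $0\le y\le1$,
\[
B(y):=H(q)+\tau(y-q)-H(y)=(y-q)^2\int_0^1\frac{1-s}{(1-s)q+sy}\,ds .
\]
For $0<s<1$ the ratio
\[
\frac{(1-s)(p+y)}{(1-s)q+sy}
\]
is a weighted mean of $p/q$ and $(1-s)/s$, with weights $(1-s)q>0$ and $sy\ge0$. It is therefore at least $p/q$ for $s\le q$, and strictly greater than $(1-s)/s$ for $s>q$. Since
\[
\int_0^q\frac pq\,ds+\int_q^1\frac{1-s}{s}\,ds=\tau ,
\]
we obtain
\begin{equation}\label{B}
(p+y)B(y)\ge\tau(y-q)^2,\qquad\text{with equality only for }y=q .
\end{equation}
Now take $y,z\in[0,1]$, and put $\kappa=H(q)+\tau$ and $\rho=(p+z)/(p+y)$. Using $p+y=1+(y-q)$, $p+z=1+(z-q)$ and then (\ref{B}), we have
\begin{align*}
2H(q)&+\kappa(y+z-2q)-(p+z)H(y)-(p+y)H(z)\\
&=(p+z)B(y)+(p+y)B(z)-2\tau(y-q)(z-q)\\
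&\ge\tau\left(\rho^{1/2}(y-q)-\rho^{-1/2}(z-q)\right)^2 .
\end{align*}
The last inequality is strict unless $y=z=q$. This proves the following.

\begin{lemma}\label{aux}
For all $y,z\in[0,1]$,
\[
(p+z)H(y)+(p+y)H(z)\le2H(q)+\kappa(y+z-2q),
\]
with equality only for $y=z=q$.
\end{lemma}

\subsection{The first two moments}

For $i\le n$, let $D_{i,n}=d_{n-i}(U_i,X_{i+1},\dots,X_n,U_n)$ if $\Theta_i\ge t_n$, and $D_{i,n}=0$ otherwise. This variable depends only on $U_i,X_{i+1},\dots,X_n,U_n$. By (C2), $D_{n,n}=\infty$. Copy number $i$ has not fired before $t_{n+1}$ exactly when $D_{i,n}\ge X_{n+1}$, and
\begin{equation}\label{step}
(\Theta_i-t_n)_+=\min(D_{i,n},X_{n+1})+(\Theta_i-t_{n+1})_+ .
\end{equation}
The variables $D_{i,n}$ and $X_{n+1}$ are independent. In particular, they coincide with probability zero.

The sequence $(X_n,U_n)$ is stationary, so we may define
\[
l(s)=\sum_{n\ge0}\Prob(D_{0,n}>s)=\sum_{i\le0}\Prob(D_{i,0}>s),\qquad s>0 .
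\]
Write $\Theta_0=\sum_{n\ge0}\xi_n$, where $\xi_n=\min(D_{0,n},X_{n+1})$. Since $\sum_n\Prob(\xi_n>s)=e^{-s}l(s)$, we have $m=\E\,l(X)$. The function $l$ does not increase. Hence Chebyshev's inequality for oppositely ordered functions gives
\begin{equation}\label{cheb}
\E[(X-b)_+\,l(X)]\le\E(X-b)_+\cdot\E\,l(X)=me^{-b},\qquad b\ge0 .
\end{equation}
With $b=0$ this shows that $\frac12\sum_n\E\xi_n^2=\E[X\,l(X)]\le m$. Further, $\sum_{j>n}\xi_j=(\Theta_0-t_{n+1})_+$, and this sum is positive only if $\xi_n=X_{n+1}$. Squaring the series for $\Theta_0$, we obtain
\begin{equation}\label{second}
\tfrac12\E\Theta_0^2\le m+J,\qquad J=\sum_{n\ge0}\E\left[X_{n+1}(\Theta_0-t_{n+1})_+\right].
\end{equation}
By stationarity, $J$ can be written in two ways:
\begin{equation}\label{two}
J=\sum_{i\le0}\E\left[X_1(\Theta_i-t_1)_+\right]=\sum_{i<0}\E\left[X_0(\Theta_i-t_0)_+\right].
\end{equation}
The first sum contains the interval which follows impulse 0, and the second contains the interval which precedes it.

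\subsection{Two estimates}

Introduce the functions
\[
f(u,s)=p\sum_{i<0}\Prob(D_{i,0}>s\mid U_0=u),\qquad
g(u,s)=p\,\E[\Theta_0-t_1\mid U_0=u,\,X_1=s].
\]
Inside expectations we write $f$ and $g$ for $f(U,X)$ and $g(U,X)$. The function $f$ does not increase in $s$, and
\begin{equation}\label{fg}
0\le f\le1,\qquad0\le g\le1,\qquad\E f=\E g=q .
\end{equation}
Indeed, $\E f=p\,(\E\,l(X)-1)=q$ because $D_{0,0}=\infty$, and $\E g=p(m-1)=q$. For $i<0$, the event $D_{i,0}>s$ implies the event $D_{i,-1}\ge X_0$. The latter events are independent of $U_0$, and their probabilities sum to $\E\,l(X)=m$. Hence $f\le1$. Finally, (C2) and (C3) give
\begin{equation}\label{between}
0\le\Theta_0-t_1\le\Theta_1-t_1 .
\end{equation}
The right-hand side has mean $m$ and is independent of $(U_0,X_1)$. Hence $0\le g\le1$ almost everywhere.

Let $\mathcal G$ be the $\sigma$-algebra generated by $(X_n,U_n)$, $n\le0$. For $i\le0$ we have $\Theta_i\le\Theta_0$, and therefore
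\[
(\Theta_i-t_1)_+\le\ind\{D_{i,0}\ge X_1\}\,(\Theta_0-t_1).
\]
The last factor is a function of $U_0,X_1,U_1,\dots$ only. Consequently,
\begin{equation}\label{cond}
\E[(\Theta_i-t_1)_+\mid\mathcal G,X_1]\le\ind\{D_{i,0}\ge X_1\}\,m\,g(U_0,X_1).
\end{equation}
Substitute this into the first sum in (\ref{two}). Given $(U_0,X_1)$, the expected sum of the indicators over $i\le0$ is $1+mf(U_0,X_1)$. This gives the first estimate:
\begin{equation}\label{first-est}
J\le m^2\,\E[X(p+f)g].
\end{equation}

Now consider the second sum in (\ref{two}). From (\ref{step}) and (\ref{cond}),
\begin{equation}\label{resid}
\E[(\Theta_i-t_0)_+\mid\mathcal G]\le m\int_0^\infty e^{-s}\,\ind\{D_{i,0}>s\}\,\bigl(p+g(U_0,s)\bigr)\,ds .
\end{equation}
For $i<0$ and any $b\ge0$,
\[
X_0\,\ind\{D_{i,0}>s\}\le b\,\ind\{D_{i,0}>s\}+(X_0-b)_+\,\ind\{D_{i,-1}\ge X_0\}.
\]
The last term is independent of $U_0$. Summing over $i<0$ and using (\ref{cheb}), we get
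\[
\sum_{i<0}\E\left[X_0\ind\{D_{i,0}>s\}\mid U_0=u\right]\le b\,mf(u,s)+\E[(X-b)_+l(X)]\le m\left(bf(u,s)+e^{-b}\right).
\]
By (\ref{H}), the infimum of the right-hand side over $b$ is $mH(f(u,s))$. Multiply (\ref{resid}) by $X_0$, take the expectation and sum over $i<0$. This gives the second estimate:
\begin{equation}\label{second-est}
J\le m^2\,\E[(p+g)H(f)].
\end{equation}

\subsection{Coefficient of variation}

For $s\ge0$ and $z\in[0,1]$ put
\[
A(s,z)=s(p+z)+H(z)-\kappa,\qquad\Psi(s,z)=A(s,z)_+,\qquad\psi(z)=\E\Psi(X,z).
\]
Add (\ref{first-est}) and (\ref{second-est}), and use (\ref{fg}):
\begin{equation}\label{sum}
\frac{2J}{m^2}\le\E[g\,A(X,f)]+\kappa q+p\,\E H(f)\le\E\Psi(X,f)+\kappa q+p\,\E H(f).
\end{equation}

Latency makes $f$ depend on $X$. We remove this dependence by a rearrangement argument of the type in \citep{Lorentz}. The function $A$ increases in $z$, so $\partial\Psi/\partial s=(p+z)\ind\{A>0\}$ does not decrease in $z$. Thus, for $s\le s'$ and $z\ge z'$,
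\[
\Psi(s,z)+\Psi(s',z')\le\Psi(s',z)+\Psi(s,z').
\]
This applies to $z=f(u,s)$ and $z'=f(u,s')$, and the resulting inequality is symmetric in $s,s'$. Averaging over $u$ and over independent exponential $s,s'$, we find
\begin{equation}\label{rearr}
\E\Psi(X,f)\le\E\psi(f).
\end{equation}

For fixed $z$, the set $\{s:A(s,z)>0\}$ is a half-line. Let $y$ be the probability that $X$ belongs to it. By (\ref{H}), $\psi(z)=(p+z)H(y)+y\,(H(z)-\kappa)$. Lemma~\ref{aux} now gives
\begin{equation}\label{psi}
\psi(z)+pH(z)\le2H(q)+\kappa(z-2q),
\end{equation}
and the inequality is strict for $z\ne q$. Substitute (\ref{rearr}) and (\ref{psi}) into (\ref{sum}). Since $\E f=q$, the terms with $\kappa$ cancel, and $J\le m^2H(q)$. By (\ref{second}),
\[
\tfrac12\E\Theta_0^2\le m^2\bigl(p+q(1+\tau)\bigr)=m^2(1+\tau q),
\]
which is (\ref{goal}).

Suppose that (\ref{goal}) is an equality. Then all the inequalities in (\ref{sum}) and (\ref{rearr}) are equalities, and so is (\ref{psi}) at $z=f(U,X)$, almost surely. Hence $f=q$ almost everywhere. Since $A(s,q)=s-\tau$, equality in the last step of (\ref{sum}) means that, almost everywhere, $g=0$ for $s<\tau$ and $g=1$ for $s>\tau$. In view of (\ref{between}), almost surely
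\[
\Theta_0=t_1\ \text{ if }X_1\le\tau,\qquad\Theta_0=\Theta_1\ \text{ if }X_1>\tau .
\]
The same holds after any shift of the indices. Therefore $\Theta_0$ is the first $t_n$, $n\ge1$, with $X_n\le\tau$, which is the firing rule of the BN. Conversely, the BN gives equality by (\ref{source}).

For the neuron without feedback, (\ref{TT}) gives $c_v^2=(1+m^2c_{bv}^2)/(1+m)^2=(p^2+c_{bv}^2)/(1+p)^2$. Returning to an arbitrary $\lambda$, we have proved our main result.

\begin{theorem}\label{main}
Let a monotone neuron receive a Poisson stream of intensity $\lambda$. Arbitrary i.i.d.\ marks and arbitrary latency are allowed. Define $x\in(0,\infty]$ by $1-e^{-x}=1/m$, and read $xe^{-x}$ as $0$ if $x=\infty$. Then the coefficients of variation with and without instantaneous feedback satisfy
\[
c_{bv}^2\le1+2xe^{-x},\qquad
c_v^2\le1-\frac{2\,(1-e^{-x}-xe^{-x})}{(2-e^{-x})^2}\,.
\]
Each of these is an equality if and only if the neuron almost surely fires at the same moments as the binding neuron with threshold $2$ and $\tau=x/\lambda$. In particular,
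\[
c_{bv}\le\sqrt{1+2/e}\,,
\]
and this value is attained only by the binding neuron with threshold $2$ and $\lambda\tau=1$.
\end{theorem}

\section{Neurons with Higher Thresholds}

We say that a neuron has threshold at least $N_0$ if it never fires before receiving $N_0$ impulses, that is, $\Theta_0\ge t_{N_0-1}$. Let us find how far feedback can raise the variability of such a monotone neuron above the Poisson value. The input is again Poisson with $\lambda=1$. All the asymptotic estimates below are for $N_0\to\infty$ and are uniform over neurons.

Let $S(t)=\Prob(T>t)$ and $\mu=\E T=m+1$. Count time from a reset without feedback. The copy started with the first impulse after the moment $s$ fires no earlier than the neuron itself, by (C3). Its firing moment is distributed as $s+T$ and is independent of the marked impulses in $[0,s]$. This gives the classical ``new better than used'' property:
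\begin{equation}\label{nbu}
S(s+t)\le S(s)S(t).
\end{equation}
Consider the integral of the difference,
\[
\Delta=\int_0^\infty\!\!\int_0^\infty\bigl(S(s)S(t)-S(s+t)\bigr)\,ds\,dt=\mu^2-\tfrac12\E T^2\ge0 .
\]
By (\ref{TT}), $\E T^2=\E T_b^2+2m+2$, and so
\begin{equation}\label{excess}
c_{bv}^2-1=\frac{2(m-\Delta)}{m^2}\,.
\end{equation}
This is at most $1/(2N_0^2)$ if $m\le\Delta$ or if $m>4N_0^2$. It remains to consider $\Delta<m\le4N_0^2$.

Put $L=N_0-N_0^{2/3}$. The interval $T$ is at least a sum of $N_0$ input intervals. The Chernoff bound for the lower tail of the gamma distribution gives $1-S(L)\le\varepsilon:=\exp(-N_0^{1/3}/2)$. Hence, for $s\le L$,
\[
\int_0^\infty\bigl(S(s)S(t)-S(s+t)\bigr)\,dt=\int_0^sS(t)\,dt-\mu\,(1-S(s))\ge s-\varepsilon(L+\mu).
\]
Each of the strips $\{s\le L\}$ and $\{t\le L\}$ thus contributes at least $L^2/2-o(1)$ to $\Delta$. The integrand is nonnegative, so in particular $\mu>\Delta\ge L^2/2-o(1)$.

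On the intersection of the strips the integrand is at most $1-S(2L)$. By (\ref{nbu}), $\mu\le2L\sum_{j\ge0}S(2L)^j$, which means that $1-S(2L)\le2L/\mu$. The intersection therefore contributes at most $2L^3/\mu=O(N_0)$. It follows that
\[
\Delta\ge L^2-O(N_0)=(1-o(1))N_0^2 .
\]
Since $(m-2\Delta)^2\ge0$, expression (\ref{excess}) does not exceed $1/(2\Delta)\le(1+o(1))/(2N_0^2)$.

To see that this cannot be improved, take the BN with $p=1-e^{-\tau}=1/(2N_0^2)$, and denote its firing moments by $\Theta_i^*$. The rule
\[
\Theta_i=\max(\Theta_i^*,\,t_{i+N_0-1})
\]
defines a monotone neuron with threshold at least $N_0$. We have $\Theta_0^*=t_\nu$, where $\nu$ is geometric with mean $1/p$. By Wald's identity,
\[
\E\Theta_0=\frac1p+\sum_{j=1}^{N_0-2}\Prob(\nu\le j)\le\frac1p+\frac{pN_0^2}2=\frac1p+\frac14 .
\]
By (\ref{source}), $\E\Theta_0^2\ge\E(\Theta_0^*)^2=2(1+\tau e^{-\tau})/p^2$. Therefore
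\[
c_{bv}^2\ge\frac{2(1+\tau e^{-\tau})}{(1+p/4)^2}-1=1+p+O(p^2).
\]
The two bounds agree, and we have the following result.

\begin{theorem}\label{threshold}
Over all Poisson-driven monotone neurons with instantaneous feedback and threshold at least $N_0$,
\[
\sup c_{bv}^2=1+\frac{1+o(1)}{2N_0^2}\,,\qquad N_0\to\infty .
\]
\end{theorem}

\section{Distribution of Output Intervals under Renewal Stimulation}

In this section and the next one, the impulses are identical and the neurons have no latency. In this case whole distributions can be compared, and the input need not be Poisson.

For nonnegative variables with finite means, $X\cx Y$ means that $\E\varphi(X)\le\E\varphi(Y)$ for every convex function $\varphi$. We use three standard facts about this convex order \citep[Sec.~3.A]{Shaked}. If the means are equal, it is enough to check the functions $\varphi(t)=(t-K)_+$. The order is preserved under addition of independent variables. Finally, $X\cx Y$ if and only if the two variables can be realized together so that $\E[Y\mid X]=X$ \citep{Strassen}.

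\subsection{Comparison of stopped sums}

Let $Y_1,Y_2,\dots$ be identically distributed positive variables with a density and a finite mean. Let them be adapted to a filtration $(\mathcal F_n)$, where $\mathcal F_0$ is trivial and $Y_{n+1}$ is independent of $\mathcal F_n$. Put $Z_n=Y_1+\dots+Y_n$. Suppose that a stopping time $\nu\ge1$ has a finite mean $m$ and satisfies
\begin{equation}\label{rn}
r_n:=\E[(\nu-n)_+\mid\mathcal F_n]\le m,\qquad n\ge0 .
\end{equation}
Choose $\tau\le\infty$ with $\Prob(Y_1\le\tau)=1/m$, and let $\nu^*$ be the first $n$ with $Y_n\le\tau$. We compare $Z_\nu$ with $Z_{\nu^*}$. They coincide if $m=1$, so let $m>1$. Their means are equal by Wald's identity.

Fix $\varphi(t)=(t-K)_+$ and put
\[
a(t)=\E\varphi(t+Y_1)-\varphi(t),\qquad h(t)=\frac{\E\varphi(t+Z_{\nu^*})-\varphi(t)}m\,.
\]
The function $h$ is nonnegative and bounded, and it does not decrease because $\varphi$ is convex. Conditioning on $Y_1$ gives
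\begin{equation}\label{hren}
mh(t)=a(t)+m\,\E[h(t+Y_1);Y_1>\tau].
\end{equation}
Consider the event $\nu>n$, and write $t=Z_n$. Since $0\le r_{n+1}\le m$,
\[
\bigl(r_{n+1}-m\ind\{Y_{n+1}>\tau\}\bigr)\bigl(h(t+Y_{n+1})-h(t+\tau)\bigr)\le0 .
\]
Given $\mathcal F_n$, the first factor has expectation $(r_n-1)-(m-1)=r_n-m\le0$. Taking the conditional expectation of the product and using (\ref{hren}), we obtain
\[
\E[r_{n+1}h(Z_{n+1})\mid\mathcal F_n]\le mh(t)-a(t)+(r_n-m)\,h(t+\tau)\le r_nh(t)-a(t).
\]
On the event $\nu\le n$ we have $r_n=r_{n+1}=0$. Consequently,
\[
M_n=\varphi\bigl(Z_{\min(n,\nu)}\bigr)+r_nh(Z_n)
\]
is a nonnegative supermartingale. It starts from $\varphi(0)+mh(0)=\E\varphi(Z_{\nu^*})$ and equals $\varphi(Z_\nu)$ for $n\ge\nu$. Fatou's lemma gives $\E\varphi(Z_\nu)\le\E\varphi(Z_{\nu^*})$. This proves the following.

\begin{lemma}\label{stopped}
In the setting above, condition \textup{(\ref{rn})} implies $Z_\nu\cx Z_{\nu^*}$.
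\end{lemma}

\subsection{Connection with the BN distribution}

Let a monotone neuron receive a renewal stream with intervals $X_n$, and let $Y$ be a positive variable with a density such that $X_1\cx Y$. Take i.i.d.\ pairs $(X_n,Y_n)$, where $Y_n$ is distributed as $Y$ and $\E[Y_n\mid X_n]=X_n$. Let $\mathcal F_n$ be generated by the pairs with numbers $1,\dots,n$.

As there is no latency, $\Theta_n=t_{n+\nu_n}$ for some integer $\nu_n\ge1$, and $\nu=\nu_0$ is a stopping time. Its mean is $m$ by Wald's identity. As the impulses are identical, $\nu_n$ depends only on $X_{n+1},X_{n+2},\dots$, and so it is independent of $\mathcal F_n$. By (C3), $(\nu-n)_+\le\nu_n$. Hence (\ref{rn}) holds.

Since $\nu$ is a function of the $X_n$, we have $T_b=\E[Z_\nu\mid X_1,X_2,\dots]$. Jensen's inequality and Lemma~\ref{stopped} now give $T_b\cx Z_\nu\cx Z_{\nu^*}$. The last variable is the ISI of a BNF driven by the intervals $Y_n$. By (\ref{TT}), the case without feedback follows on adding one independent input interval to each side. We have obtained the following result.

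\begin{theorem}\label{convex}
Let a monotone neuron without latency receive a renewal stream of identical impulses, with intervals distributed as $X$. Let the binding neuron with threshold $2$ receive a renewal stream with intervals distributed as $Y$. Suppose that $X$ and $Y$ have densities and finite means, and that $X\cx Y$; in particular, the two inputs may be the same. Choose $\tau$ so that $\Prob(Y\le\tau)=1/m$, which makes the output intensities equal. Then the output intervals $T_b^*$ and $T^*$ of the binding neuron, with and without instantaneous feedback, satisfy
\[
T_b\cx T_b^*,\qquad T\cx T^* .
\]
\end{theorem}

Thus, in this class the binding neuron has the largest moments of every order above the first, and the largest exponential moments.

\section{Chains of Neurons}

Consider a finite chain of monotone neurons with identical impulses and no latency. The first neuron receives a Poisson stream, and each of the others receives only the output of its predecessor. The neurons may differ from each other, and any of them may have instantaneous feedback to its own input. Start from a moment at which all of them have just fired. Then every stream in the chain is a renewal one. Its intervals have a density, being stopped sums of intervals with a density.

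We first examine one link. Let the input intervals $X$ have mean 1 and coefficient of variation $c<\infty$. For the BNF put $p=\Prob(X\le\tau)=1/m$ and $q=1-p$. Conditioning on the first input interval gives
\[
\E(T_b^*)^2=\E X^2+2m\,\E[X;X>\tau]+q\,\E(T_b^*)^2 .
\]
The second moment is finite, since the number of summands in $T_b^*$ is geometric. Hence the coefficient of variation $c_*$ of $T_b^*$ satisfies
\begin{equation}\label{link}
1+c_*^2=p\,(1+c^2)+2\,\E[X;X>\tau].
\end{equation}
The covariance of $X$ and $\ind\{X>\tau\}$ is at most $c\sqrt{pq}$, so $\E[X;X>\tau]\le q+c\sqrt{pq}$. By Theorem~\ref{convex}, any neuron of the chain with this input and this value of $m$ has
\begin{equation}\label{with}
c_{bv}^2\le c_*^2\le(\sqrt q+c\sqrt p)^2\le1+c^2 .
\end{equation}
Without feedback, (\ref{TT}) and the inequality $(\sqrt q+c\sqrt p)^2\le2+2pc^2$ give
\begin{equation}\label{without}
c_v^2=\frac{p^2c^2+c_{bv}^2}{(1+p)^2}\le\frac{(p^2+2p)\,c^2+2}{(1+p)^2}\le\max(c^2,2).
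\end{equation}

The part of the chain before the first feedback admits a better estimate. Suppose that the input interval of a neuron without feedback is dominated in the convex order by an exponential one. By Theorem~\ref{convex}, its output interval is dominated by the interval $T^*$ of a Poisson-driven BN. Let $S$ and $\mu$ be the survival function and the mean of $T^*$, and put $R(s)=\E(T^*-s)_+$. Integrating (\ref{nbu}) in $t$ gives $R(s)\le\mu S(s)=-\mu R'(s)$. Hence $R(s)\le\mu e^{-s/\mu}$, so $T^*$ is dominated by an exponential interval as well. By induction, $c^2\le1$ everywhere before the first neuron with feedback.

By (\ref{with}), $c^2\le2$ just after that neuron. By (\ref{with}) and (\ref{without}), $c^2\le k+1$ at every point of the chain which is preceded by $k$ neurons with feedback.

Now take a chain of $k$ BNFs with the same $\tau$. Let $\lambda=1$, $q=e^{-\tau}$ and $p=1-q$. An output interval of a BNF is at most $\tau$ exactly when the first input interval in it is at most $\tau$, and then the two coincide. Therefore the ISI density on $[0,\tau]$ equals $e^{-t}$ at every link, and the mean ISI after $j$ neurons is $p^{-j}$. Let $c_j$ be the coefficient of variation at that point, and $\beta=\int_0^\tau te^{-t}dt$. After rescaling the input to mean 1, (\ref{link}) reads
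\[
1+c_{j+1}^2=p\,(1+c_j^2)+2\,(1-\beta p^j),\qquad c_0=1 .
\]
The solution is
\[
1+c_k^2=2p^k+\frac{2(1-p^k)}q-2k\beta p^{k-1}.
\]
Choose $q=2/k$ and let $k\to\infty$. Then $p^k\to e^{-2}$ and $\beta\to1$, so $c_k^2/k\to1-3e^{-2}\approx0.594$. This completes the proof of our last result.

\begin{theorem}\label{chain}
Consider a Poisson-driven chain of any finite length, made of monotone neurons with identical impulses and no latency. If $k\ge0$ of the neurons have instantaneous feedback, then the coefficient of variation $c$ of the final output satisfies
\[
c^2\le k+1 .
\]
For the chain of $k$ binding neurons with feedback, threshold $2$ and $\lambda\tau=\ln(k/2)$, one has $c^2=(1-3e^{-2}+o(1))\,k$ as $k\to\infty$.
\end{theorem}

\section{Conclusions}

We have found the largest output variability which a Poisson-driven monotone neuron can have at given input and output intensities. The two curves for the coefficient of variation calculated in \citep{VidF} for the BN and the BNF are the exact upper boundaries for the whole class. Within this class, no choice of postsynaptic potentials, nonlinear summation or synaptic randomness can exceed them. A neuron which reaches them must fire as a binding neuron with threshold~2. In this sense, pure detection of pairwise coincidences is the most irregular way of processing a Poisson stream.

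The results also measure the effect of instantaneous feedback. In one neuron it raises the squared coefficient of variation above the Poisson value by at most $2/e$, and by at most about $1/(2N_0^2)$ if the threshold $N_0$ is high. In the chains of Theorem~\ref{chain} the effect can accumulate without limit. It is controlled by the number of feedback lines, independently of the number of neurons: an output with coefficient of variation $c$ requires at least $c^2-1$ of them.

\section{Discussion}

The assumptions which give Theorem~\ref{main} its content cannot simply be dropped. Suppose that (C2) fails, so that each impulse triggers the neuron with probability $\alpha$ and has no effect otherwise. Then $c_{bv}^2=(1+\alpha)/(1-\alpha)$. Suppose that (C3) fails, so that the neuron fires at $t_1$ if $X_1\le\tau$, and at $t_K$ otherwise. Then $c_{bv}^2\to e^{\lambda\tau}-1$ as $K\to\infty$. Finally, suppose that the feedback impulse of a BN lives for a time $\tau$, while the external impulses live for a time $\delta$. Then $c_{bv}^2\to2e^{\lambda\tau}-1$ as $\delta\to0$. In each of the three cases the variability can be made arbitrarily large.

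For this reason the bound can be applied to data without fitting a model. Let a stationary spike train have a coefficient of variation above $\sqrt{1+2/e}$. Then it is not the output of a single Poisson-driven monotone neuron, even one with an instantaneous self-connection of ordinary strength. Something else must be involved, such as a non-Poisson input, hyperpolarization below rest, an incomplete reset, or a stronger or delayed feedback. Models of the Hodgkin--Huxley type, in which an earlier input can reduce excitability, need not satisfy (C3).

Several questions remain open. We have proved the comparison in the convex order only for identical impulses and no latency, and we do not know whether it holds, for a Poisson input, in the full generality of Theorem~\ref{main}. The best growth rate of $c^2$ per feedback line in a chain lies between $1-3e^{-2}$ and $1$, and its exact value is unknown. Finally, it would be interesting to find the most irregular neuron when the feedback has a positive delay. In that case successive intervals are in general dependent, and representation (\ref{TT}) no longer applies.

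\end{document}
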